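# A semiparametric mixture model on an unknown measurement scale, with application in genetics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a mixture with known proportions whose components become location-scale copies of one unknown distribution after an unknown increasing transformation of the trait. The question is whether the effect of a gene on variability can be separated from the choice of measurement scale.

Suppose that the (location, scale) pairs of the components lie in a fixed compact set and are not collinear. Let $d$ and $\omega$ be the diameter and width of their convex hull. Suppose also that the common density is bounded below on a sufficiently long fixed interval, that the design is uniformly nonsingular, and that the data come from independent families of bounded size. Once $\omega\sqrt n$ exceeds a constant, a rank estimator without tuning parameters recovers, up to affine normalization, the transformation on a central range at rate $1/(\omega\sqrt n)$ and the gene effects at rate $d/(\omega\sqrt n)$. Neither rate can be improved uniformly. Three genotypes suffice, and no differentiability or continuous covariate is required.

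For a fixed model with a positive continuous density and identically distributed families, a corrected estimator is asymptotically normal. A test of whether some transformation removes all scale effects holds its level in finite samples and detects widths of the optimal order $n^{-1/2}$.

*MSC 2020 subject classification:* Primary 62G05, 62G10, 62G20; secondary 62P10.

*Keywords:* affine group, asymptotic normality, minimax rate, mixture model, quantitative trait locus, shape invariance, transformation model.

## 1 Introduction

A *quantitative trait locus* (QTL) is a position on the genome whose genotype influences a measured character. With two alleles there are three genotypes, $qq$, $Qq$ and $QQ$. Markers reveal only their probabilities, so each measurement comes from a mixture with known proportions.

San Cristobal-Gaudy and Gijbels (n.d.) proposed to replace the usual Gaussian components by location-scale copies of an unknown shape. They aimed at robustness while keeping parameters that a breeder can interpret, namely a mean effect and a scale effect. They studied root-$n$ estimation for two components and indicated an extension to $M$ components.

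One arbitrary choice remains in that model. Growth may be recorded as daily gain, as its logarithm, or as the time needed to reach a given weight. Shape invariance for one record generally fails for the others, and a pure shift on one scale changes the variance on another. This is a standing objection to reported genetic effects on variability; see Yang, Christensen and Sorensen (2011) and Sun, Elston, Morris and Zhu (2013). We ask whether such effects can be estimated when neither the shape nor the measurement scale is known.

Existing methods use more information. Liu, Li, Liu and Pu (2020) test location and scale effects for a known shape. Diao and Lin (2005) leave the transformation free and assume normality. With both unknown, Horowitz (1996) and Chiappori, Komunjer and Kristensen (2015) obtain root-$n$ estimators in homoscedastic models, and Kloodt (2021) proves identification under heteroscedasticity. These last three papers differentiate with respect to a continuous covariate, which a genotype does not provide.

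For systems of curves, Levine (1970, 1972) studied the existence and uniqueness of transformations that make them parallel or give them a common shape. His tool, the group generated by the maps that match the curves, is also ours; D'Haultfœuille and Février (2015) use a similar group with discrete instruments. These are results on exactly known curves. We know of no earlier convergence rate or limit law for scale effects in this setting.

Plot each genotype as a point whose coordinates are its location and scale. Under the conditions of Section 3, we show that if these points are not collinear, then the effects and the transformation depend on the component distributions in a Lipschitz way. For the transformation, the constant is inversely proportional to the width of the configuration. In particular, ignorance of the measurement scale does not change the root-$n$ rate. For a triangle of fixed shape, the effects keep this rate even as they shrink to a large multiple of $n^{-1/2}$.

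The proof uses a contraction argument familiar from the theory of expanding maps (Shub, 1969). For related rigidity of solvable group actions, see Burslem and Wilkinson (2004). The main additional step builds a strongly expanding map from $O(1/\omega)$ quantile-matching maps without leaving a bounded region.

Section 2 gives the model and the estimator. Section 3 proves the stability inequality and the optimal rates, and allows for an unknown QTL position. Section 4 establishes asymptotic normality, Section 5 treats tests, and Section 6 discusses limitations.

## 2 Parametric comparison of distributions on an unknown scale

We observe $(X_i,A_i)$, $i=1,\dots,n$, where $A_i=(A_{i1},\dots,A_{iM})^T$ is a vector of genotype probabilities. Given all the $A_i$, which are treated as fixed except in Section 4,

$$P\{X_i\le x\}=\sum_{j=1}^M A_{ij}G_j(x). \tag{2.1}$$

The individuals form independent families of at most $s$ members. Dependence within a family is arbitrary. The components satisfy

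$$G_j=F\circ\gamma_j^{-1}\circ T,\qquad \gamma_j(y)=\mu_j+\sigma_jy,\quad \sigma_j>0. \tag{2.2}$$

Here $F$ is an unknown continuous distribution function and $T$ is an unknown increasing homeomorphism of $\mathbb R$. A trait with values in an open interval is first mapped onto $\mathbb R$. Thus $T(X)=\mu_j+\sigma_j\xi$ for genotype $j$, with $\xi\sim F$.

We call $\pi=(\gamma,F,T)$ a *triple* and write $G^\pi$ for its vector of components. If $\phi$ and $\psi$ are increasing affine maps, then $((\phi\circ\gamma_j\circ\psi)_j,\,F\circ\psi,\,\phi\circ T)$ has the same components. We call it a *version* of $\pi$. The scale effects $\sigma_k/\sigma_j$ are common to all versions.

Put $p_j=(\mu_j,\sigma_j)$. Let $d$ be the diameter of $\{p_1,\dots,p_M\}$, and let $\omega$ be the width of the narrowest strip containing this set. For three genotypes, $\omega>0$ means that the degree of dominance differs between location and scale. This holds, for example, when an allele acts additively on $\mu$ and on $\log\sigma$, with both effects nonzero.

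Some such condition is needed. If the $p_j$ are collinear and the $\sigma_j$ are not all equal, there is a version with all $\mu_j=0$. Replacing $T$ by $\operatorname{sign}(T)|T|^q$, and $F$ accordingly, then replaces $\sigma_j$ by $\sigma_j^q$ without changing $G$. Two points are always collinear.

Assume that $\Gamma_n=n^{-1}\sum_iA_iA_i^T$ is invertible, and put $W_i=\Gamma_n^{-1}A_i$ and $W=\max_{i,j}|W_{ij}|$. Note that $W\ge1$. The usual unbiased estimator of $G_j$ (see Maiboroda and Sugakova, 2012) is

$$\hat G_j(x)=\frac1n\sum_{i=1}^nW_{ij}\,I\{X_i\le x\}.$$

Write $\|G\|=\max_j\sup_x|G_j(x)|$. Following the minimum distance principle of Wolfowitz (1957), let $\hat\pi=(\hat\gamma,\hat F,\hat T)$ be any triple with

$$\|G^{\hat\pi}-\hat G\|\le\inf_{\pi'}\|G^{\pi'}-\hat G\|+\frac1n. \tag{2.3}$$

The infimum is over all triples, with no constraint or penalty. The model is invariant under increasing homeomorphisms of the trait. We may therefore choose a solution for each of the finitely many rank patterns, and compose its transformation with a piecewise linear map from the data to their ranks. This gives a measurable rank estimator.

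## 3 Consistency and optimal rates of the estimate

Fix $B\ge2$. We impose two conditions on the true triple.

- The points $p_j$ lie in $[-B,B]\times[1/B,B]$, and $\omega>0$.
- For some $\kappa>0$ we have $F(y')-F(y)\ge\kappa(y'-y)$ whenever $-L\le y<y'\le L$. Here $L=L(B)$ is the constant in Theorem 1.

The second condition holds for every positive continuous density. Nothing is assumed about the tails.

**THEOREM 1.** *There are positive constants $L\ge3B^2$, $\varepsilon_0$ and $C$, depending only on $B$, with the following property. Let $\pi$ satisfy the above conditions, and let $\tilde\pi$ be any triple such that*

$$\|G^{\tilde\pi}-G^\pi\|\le\eta,\qquad \varepsilon:=\frac{\eta}{\kappa\omega}\le\varepsilon_0 .$$

*Then the points $\tilde p_j$ are not collinear, and $\tilde\pi$ has a version for which*

$$|\tilde T(x)-T(x)|\le C\varepsilon\quad\text{whenever }|T(x)|\le B, \tag{3.1}$$

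$$\max_j|\tilde p_j-p_j|\le Cd\,\varepsilon, \tag{3.2}$$

$$F(y-C\varepsilon)-\eta\le\tilde F(y)\le F(y+C\varepsilon)+\eta\quad\text{for }|y|\le B. \tag{3.3}$$

**Proof of Theorem 1.**
Put $g_{jk}=\gamma_k\circ\gamma_j^{-1}$. On the transformed scale, this map sends each quantile of component $j$ to the same quantile of component $k$. Its inverse is $g_{kj}$.

A *word* of length $N$ is a formal composition $w=g_N\circ\dots\circ g_1$ of such maps. We write $\operatorname{sl}(w)$ for its slope and $\tilde w$ for the same word formed from $\tilde\pi$. The word is *$K$-tame* if every initial product $w_i=g_i\circ\dots\circ g_1$ satisfies

$$1/K\le\operatorname{sl}(w_i)\le K,\qquad |w_i(0)|\le K.$$

Inverses of tame words, and products of boundedly many of them, are tame with a larger constant. Finally, set

$$V=T\circ\tilde T^{-1},\qquad u_w=V\circ\tilde w-w\circ V.$$

We use two lemmas, whose proofs follow that of the theorem.

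**LEMMA 1.** *There are a constant $K=K(B)$ and words $a$ and $c$ such that $a$, $c$ and $c^{-1}$ are $K$-tame and have length at most $K/\omega$. The word $a$ has slope $\lambda\ge5$. The word $c$ is a commutator of two words and is a translation to the right by at least $1/K$.*

**LEMMA 2.** *Let $K,S\ge1$ and $L\ge B(KS+K+1+B)+1$. Suppose that $2\eta<\kappa$ and $2BK^3\varepsilon\le1$. If $w$ is $K$-tame and has length at most $K/\omega$, then*

$$|u_w(y)|\le2BK^3\varepsilon\quad\text{whenever }|V(y)|\le S.$$

In what follows, "bounded" and $O(\cdot)$ refer to constants depending only on $B$. Only finitely many bounded intervals occur. We take $S$ large enough to cover them, then choose $L$, and finally take $\varepsilon_0$ small. Since $\omega$ is bounded, this also ensures $2\eta<\kappa$.

*Step 1: normalization.* The map $\tilde c$ is a translation, being a commutator of affine maps. At the point where $V(y)=0$, the lemmas give $V(\tilde c(y))\ge1/K-O(\varepsilon)>0$. Hence $\tilde c$ moves points to the right. If the $\tilde p_j$ were collinear, the maps $\tilde g_{jk}$ would all be translations or would share a fixed point. They would then commute, and $\tilde c$ would be the identity. This proves the first assertion.

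Pass temporarily to a version of $\pi$ in which $a(y)=\lambda y$ and $c(y)=y+1$. The affine change $\phi$ and its inverse have bounded coefficients, so the conclusion of Lemma 2 persists up to constants. Choose a version of $\tilde\pi$ with $\tilde c(y)=y+1$ and $V(0)=0$.

Lemma 2 for $c$ and $c^{-1}$ gives $V(k)=k+O(\varepsilon)$ for bounded integers $k$. As $V$ is increasing, $|V(y)-y|\le2$ for bounded $y$. Lemma 2 for $a$ gives

$$V(\tilde a(0))=O(\varepsilon),\qquad V(\tilde a(1))=\lambda+O(\varepsilon).$$

Comparison with the values of $V$ at integers shows that $|\tilde a(0)|<1$ and $|\tilde a(1)-\lambda|<2$. So the slope $\tilde\lambda$ of $\tilde a$ lies in $(2,\lambda+3)$, and its fixed point lies in $(-1,1)$. Translate $\tilde T$ to put this fixed point at $0$.

*Step 2: contraction.* With $\delta(y)=V(y)-y$ we now have

$$\delta(y+1)-\delta(y)=u_c(y), \tag{3.4}$$

$$\delta(\tilde\lambda y)-\lambda\delta(y)+(\tilde\lambda-\lambda)y=u_a(y). \tag{3.5}$$

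Both right-hand sides are $O(\varepsilon)$ for bounded $y$. By (3.4),

$$\int_0^1[\delta(t+\tilde\lambda)-\delta(t)]\,dt=\int_0^{\tilde\lambda}u_c(t)\,dt.$$

Subtract (3.5) at $y$ from (3.5) at $y+1$, put $y=t/\tilde\lambda$, and integrate over $0\le t\le1$. This yields

$$\tilde\lambda-\lambda=\int_0^1\Big[u_a\big(1+t/\tilde\lambda\big)-u_a\big(t/\tilde\lambda\big)+\lambda u_c\big(t/\tilde\lambda\big)\Big]dt-\int_0^{\tilde\lambda}u_c(t)\,dt, \tag{3.6}$$

which is $O(\varepsilon)$.

Let $m=\sup_{[0,1]}|\delta|$. By (3.4), $|\delta|\le m+O(\varepsilon)$ on bounded intervals. Then (3.5) gives $\lambda m\le m+O(\varepsilon)$, so $m=O(\varepsilon)$. Apply $\phi^{-1}$ to both triples. For the original $\pi$ we obtain

$$V(y)=y+O(\varepsilon)\quad\text{for bounded }y. \tag{3.7}$$

Since $V$ is increasing, (3.1) follows.

*Step 3: effects and shape.* Use the second affine freedom $\psi$ to arrange $\tilde\gamma_1=\gamma_1$. This changes neither $V$ nor the maps $\tilde g_{jk}$.

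Write $g=g_{1j}$ as $g(y)=\nu+\rho y$, and put $N=\lceil1/d\rceil$. Since $\nu=O(d)$ and $\log\rho=O(d)$, the word $g^N$ is tame with a bounded constant. Its length is $O(1/\omega)$. Lemma 2 at $y=0,1$, together with (3.7) and the monotonicity of $V$, shows that the coefficients of $\tilde g^N$ and $g^N$ differ by $O(\varepsilon)$:

$$\tilde\rho^N=\rho^N+O(\varepsilon),\qquad \tilde\nu\sum_{i=0}^{N-1}\tilde\rho^{\,i}=\nu\sum_{i=0}^{N-1}\rho^i+O(\varepsilon).$$

The first relation gives $\log(\tilde\rho/\rho)=O(\varepsilon/N)$. The two sums therefore have order $N$ and ratio $1+O(\varepsilon)$, and the second relation gives $\tilde\nu-\nu=O(d\varepsilon)$. As $\gamma_j=g_{1j}\circ\gamma_1$, this proves (3.2).

Finally, $\tilde F=\tilde G_1\circ\tilde T^{-1}\circ\gamma_1$ is within $\eta$ of $F\circ\gamma_1^{-1}\circ V\circ\gamma_1$. So (3.7) gives (3.3). □

**Proof of Lemma 1.**
Relabel the components so that $|p_2-p_1|=d$, $\sigma_2\ge\sigma_1$, and $p_3$ is a point farthest from the line $p_1p_2$. Its distance from that line is at least $\omega/2$.

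Conjugating all maps by $\gamma_1$ affects only the constants. The maps $g_{12}$ and $g_{13}$ become

$$g(u)=u+\alpha+\beta u,\qquad k(u)=u+\alpha'+\beta'u,$$

where $(\alpha,\beta)=(p_2-p_1)/\sigma_1$ and $(\alpha',\beta')=(p_3-p_1)/\sigma_1$. We have $\beta\ge0$. After a further conjugation by $u\mapsto-u$, if necessary, we also have $\alpha\ge0$.

Consider the displacement $D(u)=g(u)-u=\alpha+\beta u$. It is nondecreasing, at least $d/B$ for $u\ge1$, and $O(d)$ for bounded $u$. Direct calculation gives

$$D\circ g=\operatorname{sl}(g)\,D,\qquad D\circ k=\operatorname{sl}(k)\,D-\tau, \tag{3.8}$$

where $\tau=\alpha\beta'-\beta\alpha'$ and $|\tau|\ge d\omega/(2B^2)$. Replacing $k$ by $k^{-1}$ replaces $\tau$ by $-\tau/\operatorname{sl}(k)$. We may thus assume that $\tau\ge d\omega/C$. In either case $|k(u)-u|\le Bd(1+|u|)$, and $k(u)\ge1$ for $u\ge v_0:=B^2(1+2B^2)$.

Fix $v\in\{v_0,v_0+1\}$ and let $I=[v,g(v))$. For $u\in I$, the point $k(u)$ is at least $1$ and lies within $O(d)$ of $I$. If it lies to the left of $I$, apply $g$ repeatedly; if it lies to the right, apply $g^{-1}$. Each step has length at least $d/B$, and no step jumps over $I$. Hence $g^i(k(u))\in I$ for some bounded integer $i$, and all intermediate points are bounded.

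Starting from $a_0=\mathrm{id}$, define $a_{m+1}=g^i\circ k\circ a_m$, with $i$ chosen so that $a_{m+1}(v)\in I$. Put

$$r_m=\frac{D(a_m(v))}{\operatorname{sl}(a_m)}>0.$$

By (3.8),

$$r_{m+1}=r_m\left(1-\frac{\tau}{\operatorname{sl}(k)\,D(a_m(v))}\right)\le r_m\,e^{-\omega/C}.$$

Since $D(a_m(v))\ge D(v)=r_0$, it follows that $\operatorname{sl}(a_m)\ge e^{m\omega/C}$.

Stop at the first $m$ with $\operatorname{sl}(a_m)\ge5+4|I|$. Then $m=O(1/\omega)$. Each stage adds boundedly many letters, so the word has length $O(1/\omega)$. All its initial products have slopes bounded above and away from zero, and send $v$ to a bounded point. The word is therefore tame. Its fixed point is

$$v-\frac{a_m(v)-v}{\operatorname{sl}(a_m)-1}\in\left[v-\tfrac14,\,v\right].$$

The two choices of $v$ give words $a$ and $a'$ with slopes $\lambda,\lambda'\ge5$ and fixed points $z,z'$ satisfying $|z-z'|\ge3/4$. Their commutator is a translation of length $(\lambda-1)(\lambda'-1)|z-z'|$. Undo the conjugations, and let $c$ be this commutator or its inverse, whichever moves points to the right. □

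**Proof of Lemma 2.**
Consider first a single letter $g=g_{jk}$. By (2.2),

$$\tilde G_k\big(\tilde T^{-1}(\tilde g(y))\big)=\tilde G_j\big(\tilde T^{-1}(y)\big).$$

Replacing $\tilde G$ by $G$ on both sides gives

$$\big|F\big(\gamma_k^{-1}V(\tilde g(y))\big)-F\big(\gamma_j^{-1}V(y)\big)\big|\le2\eta.$$

If $|V(y)|\le KS+K+1$, then $|\gamma_j^{-1}V(y)|\le L-1$. The lower bound on the increments of $F$, with $2\eta<\kappa$, shows that the two arguments of $F$ differ by at most $2\eta/\kappa$. Thus $|u_g(y)|\le2B\eta/\kappa$.

Now let $|V(y)|\le S$. For the initial products of $w$, with $w_0=\mathrm{id}$,

$$u_{w_i}(y)=\sum_{l=1}^i\frac{\operatorname{sl}(w_i)}{\operatorname{sl}(w_l)}\,u_{g_l}(\tilde w_{l-1}(y)).$$

Suppose that $|V(\tilde w_l(y))|\le KS+K+1$ for all $l<i$. Then

$$|u_{w_i}(y)|\le\frac K\omega\,K^2\,\frac{2B\eta}\kappa=2BK^3\varepsilon\le1.$$

So the same bound on $V$ holds for $l=i$, and induction completes the proof. □

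We turn to the statistical consequences. For $t>0$ put

$$\eta_n(t)=(4+t)\,W\sqrt{s/n},$$

and define the loss

$$\ell(\hat T,T)=\inf_\phi\ \sup_{x:\,|T(x)|\le B}|\phi(\hat T(x))-T(x)|,$$

where $\phi$ ranges over increasing affine maps. Let $\mathcal P(d,\omega)$ be the set of triples that satisfy the two conditions, with diameter at most $d$ and width at least $\omega$.

**THEOREM 2.**

*(i) Let $\pi$ satisfy the above conditions, and suppose that $3\eta_n(t)\le\varepsilon_0\kappa\omega$. With probability at least $1-Me^{-2t^2}$, the estimator $\hat\pi$ has a version satisfying (3.1)–(3.3) with $\eta=3\eta_n(t)$. In particular,*

$$\ell(\hat T,T)\le\frac{3C(4+t)W\sqrt s}{\kappa}\cdot\frac1{\omega\sqrt n},\qquad \max_j|\hat p_j-p_j|\le\frac{3C(4+t)W\sqrt s}{\kappa}\cdot\frac d{\omega\sqrt n}.$$

*(ii) There are positive constants $\kappa_0$ and $c_1$, depending only on $B$, with the following property. Let the observations be independent, with arbitrary mixing proportions. Let $M\ge3$, $\kappa\le\kappa_0$ and $0<4\omega\le d\le1$, and put $r=\min\{1,1/(\omega\sqrt n)\}$. Then all estimators $\check T$ and $\check\rho$ satisfy*

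$$\sup_{\mathcal P(d,\omega)}P\{\ell(\check T,T)\ge c_1r\}\ge\frac14,\qquad \sup_{\mathcal P(d,\omega)}P\{|\check\rho-\sigma_2/\sigma_1|\ge c_1dr\}\ge\frac14 .$$

**Proof of Theorem 2.**
(i) Split the sample into $s$ groups, each containing at most one member of every family. Within a group the observations are independent. After symmetrization and ordering of the observations, the supremum of the weighted empirical process is a maximum of partial sums with independent random signs. Doob's inequality therefore gives, for a group of size $n'$,

$$E\sup_x\Big|\sum_iW_{ij}\big(I\{X_i\le x\}-P\{X_i\le x\}\big)\Big|\le4W\sqrt{n'}.$$

Summing over the groups, we get $E\sup_x|\hat G_j-G_j|\le4W\sqrt{s/n}$.

Changing the data of a family of size $n_f$ changes this supremum by at most $Wn_f/n$. The squares of these bounds sum to at most $W^2s/n$. By the bounded differences inequality (McDiarmid, 1989),

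$$P\{\|\hat G-G\|>\eta_n(t)\}\le Me^{-2t^2}. \tag{3.9}$$

This holds for arbitrary components. Outside the event in (3.9), the definition (2.3) gives $\|G^{\hat\pi}-G\|\le2\eta_n(t)+1/n\le3\eta_n(t)$, and Theorem 1 applies.

(ii) Fix a distribution $F_0$ whose density $f_0$ is positive exactly on $(-L-1,L+1)$ and has an infinitely differentiable square root. Let $\kappa_0$ be half the minimum of $f_0$ on $[-L-\frac12,L+\frac12]$. Put $\alpha=d/2$ and $\beta=2\omega\le\alpha$.

For small $b\ge0$, let $T_b(x)=(e^{bx}-1)/b$ on $[-2L-4,2L+4]$, extended linearly outside, with $T_0=\mathrm{id}$. Define $\pi_{b,\beta}$ by

$$T=T_b,\quad F=F_0\circ T_b^{-1},\quad \gamma_2(y)=T_b(\alpha)+e^{b\alpha}y,\quad \gamma_3(y)=(1+\beta)y,$$

and $\gamma_j=\mathrm{id}$ for all other $j$. The triangle $p_1p_2p_3$ has area $(1+O(b))\alpha\beta/2$ and diameter at most $(1+O(b))\sqrt2\,\alpha$. Its width is twice its area divided by its diameter. Hence there is $b_0=b_0(B)>0$ such that $\pi_{b,\beta}\in\mathcal P(d,\omega)$ for $0\le b\le b_0$.

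Let $\xi\sim F_0$. Since $T_b(\xi+\alpha)=\gamma_2(T_b(\xi))$, the second component is the law of $\xi+\alpha$, whatever $b$ is. Only the third component depends on $b$. It is the law of $\Phi(\xi)$, where

$$\Phi(x)=b^{-1}\log\{1+(1+\beta)(e^{bx}-1)\}.$$

This function is smooth in $(b,\beta,x)$, and it equals $(1+\beta)x$ when $b=0$ or $\beta=0$. Thus

$$\Phi(x)=(1+\beta)x+O(b\beta),\qquad \Phi'(x)=1+\beta+O(b\beta) \tag{3.10}$$

for $|x|\le L+2$. As $\sqrt{f_0}$ is Lipschitz with compact support, the Hellinger distance between the third components of $\pi_{b,\beta}$ and $\pi_{0,\beta}$ is $O(b\beta)$. Mixing does not increase this bound. The laws of the two samples are therefore at total variation distance $O(b\omega\sqrt n)$. This is at most $1/2$ when $b$ is a sufficiently small constant multiple of $r$.

The two values of $\sigma_2/\sigma_1$ differ by $e^{b\alpha}-1\ge bd/2$. For the transformation, consider the affine invariant

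$$N(T)=\frac{T(0)-T(-1)}{T(1)-T(-1)}.$$

We have $N(T_b)=1/(1+e^b)$, which differs from $N(T_0)$ by at least $b/5$ for small $b$. If $\ell(\check T,T)$ is small, with $T=T_0$ or $T=T_b$, then $N(\check T)-N(T)=O(\ell(\check T,T))$.

So, for small $c_1$, no value of either estimator attains the stated accuracy at both triples. The two error probabilities then sum to at least $1/2$. □

The mixing proportions depend on the position of the QTL, which is usually unknown. In an intercross this does not change the rates. The reason is that flanking markers determine the position without any model for the components; see Fine, Zou and Yandell (2004) for nonparametric interval mapping.

Place codominant markers at $\pm l_0$ Morgans and a single QTL at $l\in[-l_0,l_0]$, and assume no crossover interference. Code the alleles as $\pm1$. Given its marker alleles, a gamete has expected QTL allele $\pm m_1$ or $\pm m_2$, where

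$$m_1=\frac{\cosh2l}{\cosh2l_0},\qquad m_2=\frac{\sinh2l}{\sinh2l_0}.$$

We use the five observable marker classes whose pairs of gametes have the types $(\pm m_1,\pm m_2)$ and $(m_1,m_1)$.

**COROLLARY 1.** *Let $\pi$ satisfy the above conditions. Suppose that $(l,\pi)$ and $(\tilde l,\tilde\pi)$ give distribution functions within $\eta$ of each other in these five classes. Then, for a constant $C'=C'(B,l_0)$,*

$$\|G^{\tilde\pi}-G^\pi\|\le C'\eta,\qquad |\tilde l-l|\le\frac{C'\eta}{\kappa d}.$$

**Proof of Corollary 1.**
Write the component with QTL alleles $z,z'$ as $U_0+(z+z')U_1+zz'U_2$. The class $(m,m')$ has distribution function $U_0+(m+m')U_1+mm'U_2$. Fixed linear combinations of the five classes give

$$U_0,\quad m_1U_1,\quad m_2U_1,\quad m_1^2U_2,\quad m_1m_2U_2.$$

Each of these therefore changes by $O(\eta)$, with constants now depending on $l_0$ as well.

The function $m_1$ of $l$ is Lipschitz and bounded away from zero. The ratio $m_2/m_1=\tanh2l/\tanh2l_0$ is bounded and has derivative bounded away from zero. Comparing the second function in the list with the third, and the fourth with the fifth, gives

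$$|\tilde l-l|\,(\|U_1\|+\|U_2\|)=O(\eta).$$

It follows that $U_1$ and $U_2$ themselves change by $O(\eta)$, which is the first claim.

For the second, take $j,k$ with $|p_j-p_k|=d$. At one of $u=\pm1$ we have $|\gamma_k^{-1}\gamma_j(u)-u|\ge d/B$, and both points lie in $[-L,L]$. Hence $\|G_j-G_k\|\ge\kappa d/B$, and so $\|U_1\|+\|U_2\|\ge\kappa d/(4B)$. □

Suppose the five class frequencies are bounded away from zero. Then (3.9) applies to their empirical distribution functions. Minimizing the largest Kolmogorov distance over $(l,\pi)$ thus retains the rates of Theorem 2(i), and locates the QTL at rate $1/(d\sqrt n)$.

## 4 Asymptotic normality of a corrected estimate

We now fix $\pi$ and make the following assumptions.

- $F$ has a positive continuous density $f$ on $\mathbb R$.
- The components are labelled so that $\sigma_1<\sigma_2$ and $p_1,p_2,p_3$ are not collinear. Such a labelling exists whenever $\omega>0$.
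- The families, including their vectors $A_i$, are independent and identically distributed, each of size $s$, and $E\Gamma_n$ is nonsingular.

Let $a=g_{12}$. Let $c$ be the commutator of $g_{12}$ and $g_{13}$, taken in the order that makes it a translation to the right. We use the unique version of $\pi$ with

$$\gamma_1=\mathrm{id},\qquad a(y)=\gamma_2(y)=\lambda y,\qquad c(y)=y+1. \tag{4.1}$$

By Theorem 2, with probability tending to one, $\hat\pi$ can be normalized in the same way, with the same order in the commutator. We do so.

Put $e_j=(\hat G_j-G_j)\circ T^{-1}\circ\gamma_j$. We have

$$\hat G(x)-G(x)=\Gamma_n^{-1}\frac1n\sum_iA_i\big(I\{X_i\le x\}-A_i^TG(x)\big).$$

Coordinatewise, the contribution of a family to the sum is a difference of bounded monotone processes, and it is continuous in quadratic mean. The bracketing central limit theorem (van der Vaart and Wellner, 1996, Section 2.5) applies. Hence $\sqrt n(e_j)_j$ converges weakly, in the uniform norm, to a centred Gaussian process $(\mathbb G_j)_j$ with continuous paths.

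The correction solves the linearized form of (3.4) and (3.5). Let $\gamma$ satisfy (4.1), and let $v=(v_j)_j$ be locally bounded Borel functions with $v_1=0$. Extend $v$ to words in the $\gamma_j^{\pm1}$ by

$$v_{\gamma_j}=v_j,\qquad v_{\gamma_j^{-1}}=-\sigma_j^{-1}\,v_j\circ\gamma_j^{-1},\qquad v_{w\circ w'}=v_w\circ w'+\operatorname{sl}(w)\,v_{w'}. \tag{4.2}$$

In analogy with (3.6), set

$$q=\int_0^1\big[v_a(1+t/\lambda)-v_a(t/\lambda)+\lambda v_c(t/\lambda)\big]dt-\int_0^\lambda v_c(t)\,dt.$$

With $\chi(t)=(1-|t|)_+$, let $\mathcal D_\gamma v$ be the locally bounded solution $\varphi$ of

$$\lambda\varphi(y)=qy-v_a(y)+\sum_{k\in\mathbb Z}\chi(\lambda y-k)\big[\varphi(\lambda y-k)+v_{c^k}(\lambda y-k)\big]. \tag{4.3}$$

The right-hand side involves $\varphi$ only on $[-1,1]$, and the weights $\chi(\lambda y-k)$ sum to one. The equation is thus a contraction with factor $1/\lambda$ on that interval, and it then determines $\varphi$ everywhere. Finally, let $(\mathcal E_\gamma v)_j$ be the affine function that agrees with $v_j-\varphi\circ\gamma_j+\sigma_j\varphi$ at $0$ and $1$. Both operators are linear in $v$.

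Define the observable functions

$$\hat H_j=\hat G_j\circ\hat T^{-1}\circ\hat\gamma_j,\qquad \hat f(y)=\frac{\hat F(y+n^{-1/4})-\hat F(y-n^{-1/4})}{2n^{-1/4}},\qquad \zeta_j=\hat\sigma_j\,\frac{\hat H_j-\hat H_1}{\max(\hat f,1/n)}.$$

The corrected estimators are

$$\gamma^*=\hat\gamma-\mathcal E_{\hat\gamma}\zeta,\qquad T^*=\hat T+(\mathcal D_{\hat\gamma}\zeta)\circ\hat T,\qquad F^*=\hat H_1-\hat f\,\mathcal D_{\hat\gamma}\zeta.$$

**THEOREM 3.** *Under the above assumptions, put $Z_j=\sigma_j(\mathbb G_j-\mathbb G_1)/f$. For every compact interval $J$,*

$$\sqrt n\,\big(\gamma^*-\gamma,\ T^*\circ T^{-1}-\mathrm{id},\ F^*-F\big)\ \xrightarrow{\ D\ }\ \big(-\mathcal E_\gamma Z,\ \mathcal D_\gamma Z,\ \mathbb G_1-f\,\mathcal D_\gamma Z\big)$$

*in $\mathbb R^{2M}\times\ell^\infty(J)^2$. The limit is centred Gaussian.*

**Proof of Theorem 3.**
We use the notation of Section 3 with $\tilde\pi=\hat\pi$. All estimates for functions are uniform on compact intervals.

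Theorem 2(i) applies for every sufficiently large $B$, and the affine maps that produce (4.1) depend smoothly on the parameters. Hence

$$\hat\gamma-\gamma,\qquad \delta=V-\mathrm{id},\qquad \hat F-F$$

are all $O_P(n^{-1/2})$. In particular $\hat f-f=o_P(1)$. Put $z_j=\sigma_j(e_j-e_1)/f$ and $u_j=u_{\gamma_j}$. We need two expansions.

**LEMMA 3.** $\zeta=u+z+o_P(n^{-1/2})$.

**LEMMA 4.** $\mathcal D_{\hat\gamma}u=\delta+O_P(n^{-1})$ *and* $\mathcal E_{\hat\gamma}u=\hat\gamma-\gamma+O_P(n^{-1})$.

Solving (4.3) by its geometric series shows two things. First, on each compact interval the outputs of $\mathcal D$ and $\mathcal E$ are bounded by a constant times the supremum of $|v|$ on a larger compact interval, uniformly for parameters near $\gamma$. Second, for continuous $v$, each term of the series is jointly continuous in $y$ and the parameters, and so is the sum.

Since $\sqrt n\,z$ converges weakly to the continuous process $Z$, the extended continuous mapping theorem and the two lemmas give

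$$\sqrt n\,\big(\mathcal D_{\hat\gamma}\zeta-\delta,\ \mathcal E_{\hat\gamma}\zeta-(\hat\gamma-\gamma),\ e_1\big)\ \xrightarrow{\ D\ }\ (\mathcal D_\gamma Z,\ \mathcal E_\gamma Z,\ \mathbb G_1).$$

The second coordinate on the left is $\sqrt n(\gamma-\gamma^*)$. Next, $T=\hat T+\delta\circ\hat T$, so

$$T^*\circ T^{-1}-\mathrm{id}=(\mathcal D_{\hat\gamma}\zeta-\delta)\circ V^{-1},$$

where $V^{-1}$ tends to the identity in probability. Finally,

$$\hat H_1=F\circ V+e_1\circ V=F+f\delta+e_1+o_P(n^{-1/2}).$$

These three relations give the theorem. □

**Proof of Lemma 3.**
Let $h_j=\gamma_j^{-1}\circ V\circ\hat\gamma_j$, which equals $\mathrm{id}+O_P(n^{-1/2})$. Then $h_1=V$, $u_j=\sigma_j(h_j-h_1)$ and $\hat H_j=F\circ h_j+e_j\circ h_j$. The continuity of $f$ and the asymptotic equicontinuity of $\sqrt n\,e_j$ give

$$\hat H_j-\hat H_1=f\cdot(h_j-h_1)+e_j-e_1+o_P(n^{-1/2}).$$

Both sides are $O_P(n^{-1/2})$. Multiply by $\hat\sigma_j/\max(\hat f,1/n)=\sigma_j/f+o_P(1)$. □

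**Proof of Lemma 4.**
The exact residuals satisfy

$$u_{w\circ w'}=u_w\circ\hat w'+\operatorname{sl}(w)\,u_{w'}.$$

This is the rule (4.2) at $\hat\gamma$, except that the slopes are the true ones. For each fixed word, the extension of $u$ by (4.2) therefore differs from $u_w$ by $O_P(n^{-1})$. By (3.6), the resulting $q$ equals $\hat\lambda-\lambda+O_P(n^{-1})$.

For every integer $k$ we have $\delta(\hat\lambda y)=\delta(\hat\lambda y-k)+u_{c^k}(\hat\lambda y-k)$. Average this identity with the weights $\chi(\hat\lambda y-k)$ and insert it in (3.5). We find that $\delta$ solves (4.3) at $\hat\gamma$ up to $O_P(n^{-1})$, and the contraction property gives the first claim. The second follows from

$$\hat\gamma_j-\gamma_j=u_j-\delta\circ\hat\gamma_j+\sigma_j\delta.\qquad\square$$

## 5 Testing hypotheses

When the measurement scale is free, the hypothesis of no scale effect becomes

$$H_0:\quad G=G^\pi\ \text{ for some triple with }\sigma_1=\dots=\sigma_M.$$

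It states that some increasing transformation makes the genotype distributions shifts of one another. Let $R_0$ be the infimum of $\|G^\pi-\hat G\|$ over such triples. For a level $\alpha\in(0,1)$, put $t_\alpha=\{\frac12\log(M/\alpha)\}^{1/2}$, and reject $H_0$ when $R_0>\eta_n(t_\alpha)$.

**THEOREM 4.**

*(i) For every $n$, the test has level at most $\alpha$ on all of $H_0$, under arbitrary dependence within families.*

*(ii) Its power is at least $1-\alpha$ at every triple that satisfies the conditions of Section 3 and*

$$\omega\sqrt n>\frac{2(4+t_\alpha)W\sqrt s}{\varepsilon_0\kappa}.$$

*(iii) In the setting of Theorem 2(ii), $\mathcal P(d,\omega)$ contains a triple with $\sigma_2/\sigma_1\ge1+c_2d$ at which every test of level $\alpha$ has power at most $\alpha+C\omega\sqrt n$. The positive constants $c_2$ and $C$ depend only on $B$.*

**Proof of Theorem 4.**
Under $H_0$ we have $R_0\le\|\hat G-G\|$, so (i) follows from (3.9).

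Every triple in $H_0$ has collinear points. By Theorem 1, its components are at distance more than $\varepsilon_0\kappa\omega$ from those of the alternative in (ii). Thus $R_0\ge\varepsilon_0\kappa\omega-\|\hat G-G\|$, and (3.9) gives (ii).

For (iii), take the triple $\pi_{b_0,\beta}$ from the proof of Theorem 2, with $\beta=2\omega$. It has $\sigma_2/\sigma_1\ge1+b_0d/2$. The triple $\pi_{0,0}$ belongs to $H_0$, and only the third components of the two differ. By (3.10), $\Phi-\mathrm{id}$ and its derivative are $O(\omega)$. The laws of the two samples are therefore at total variation distance $O(\omega\sqrt n)$. □

By part (iii), even a scale effect of fixed size can be undetectable. What guarantees detection is a departure from a linear relation between location and scale.

Shape invariance itself can be checked in the same way. Reject the model (2.2) when the infimum in (2.3) exceeds $\eta_n(t_\alpha)$. By (3.9), this test has level at most $\alpha$. Its power is at least $1-\alpha$ when $G$ is farther than $2\eta_n(t_\alpha)$ from the model.

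Likewise, $\{\pi':\|G^{\pi'}-\hat G\|\le\eta_n(t_\alpha)\}$ is a finite-sample confidence set of level $1-\alpha$. If it covers a true triple as in Theorem 4(ii), all its members have versions satisfying (3.1)–(3.3) with $\eta=2\eta_n(t_\alpha)$. Its construction requires no knowledge of $B$, $\kappa$, $d$ or $\omega$.

## 6 Discussion

Within the shape invariant model, and under the conditions of Section 3, three non-collinear genotypes determine the scale on which the trait should be analysed. Their scale effects then have a meaning that does not depend on how the trait was recorded, and they can be estimated from ranks at the parametric rate. The procedure uses individuals of uncertain genotype as well as those of known genotype, and it tolerates dependence among sibs.

Theorem 1 is deterministic, so it applies to any sampling scheme that estimates the components in the Kolmogorov distance. It also covers approximate models. If the true components are only within $\eta'$ of $G^\pi$, the proof of Theorem 2(i) goes through with $3\eta_n(t)$ replaced by $3\eta_n(t)+2\eta'$.

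Several questions remain. The lower bounds concern the worst case in $\mathcal P(d,\omega)$, and particular nearly collinear configurations with smooth shapes may be easier. We have not shown that the estimator of Section 4 is efficient. The constants have not been optimized, the critical values are conservative, and (2.3) is not a convex problem, so practical use calls for numerical work. Finally, several linked loci, or an environmental covariate, may violate shape invariance on every scale. The model check of Section 5 is therefore a natural first step in an application.

## REFERENCES

Burslem L. and Wilkinson A. (2004). Global rigidity of solvable group actions on $S^1$. *Geom. Topol.* **8**, 877-924.

Chiappori P.-A., Komunjer I. and Kristensen D. (2015). Nonparametric identification and estimation of transformation models. *J. Econometrics* **188**, 22-39.

D'Haultfœuille X. and Février P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* **83**, 1199-1210.

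Diao G. and Lin D.Y. (2005). A powerful and robust method for mapping quantitative trait loci in general pedigrees. *Amer. J. Hum. Genet.* **77**, 97-111.

Fine J.P., Zou F. and Yandell B.S. (2004). Nonparametric estimation of the effects of quantitative trait loci. *Biostatistics* **5**, 501-513.

Horowitz J.L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* **64**, 103-137.

Kloodt N. (2021). Identification in a fully nonparametric transformation model with heteroscedasticity. *Statist. Probab. Lett.* **170**, 109018.

Levine M.V. (1970). Transformations that render curves parallel. *J. Math. Psych.* **7**, 410-443.

Levine M.V. (1972). Transforming curves into curves with the same shape. *J. Math. Psych.* **9**, 1-16.

Liu G., Li P., Liu Y. and Pu X. (2020). Hypothesis testing for quantitative trait locus effects in both location and scale in genetic backcross studies. *Scand. J. Statist.* **47**, 1064-1089. arXiv:2507.14253.

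Maiboroda R. and Sugakova O. (2012). Statistics of mixtures with varying concentrations with application to DNA microarray data analysis. *J. Nonparametr. Stat.* **24**, 201-215.

McDiarmid C. (1989). On the method of bounded differences. *In* Surveys in Combinatorics, 148-188. Cambridge University Press.

San Cristobal-Gaudy M. and Gijbels I. (n.d.). A semiparametric mixture model with application in genetics. *Manuscript, Institut de Statistique, Université Catholique de Louvain.*

Shub M. (1969). Endomorphisms of compact differentiable manifolds. *Amer. J. Math.* **91**, 175-199.

Sun X., Elston R., Morris N. and Zhu X. (2013). What is the significance of difference in phenotypic variability across SNP genotypes? *Amer. J. Hum. Genet.* **93**, 390-397.

van der Vaart A.W. and Wellner J.A. (1996). *Weak convergence and empirical processes.* Springer, New York.

Wolfowitz J. (1957). The minimum distance method. *Ann. Math. Statist.* **28**, 75-88.

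Yang Y., Christensen O.F. and Sorensen D. (2011). Analysis of a genetically structured variance heterogeneity model using the Box-Cox transformation. *Genet. Res.* **93**, 33-46.
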